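# On the biggest convex function associated to a subdifferential in non-reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reflexive Banach space, the biggest convex function representing a maximal monotone operator is the conjugate of the smallest one, the Fitzpatrick function. We prove that, for norm-closed representations, this property characterizes reflexivity. Every non-reflexive space carries a continuous convex function $f$ whose subdifferential has Fitzpatrick function $f(x)+f^*(x^*)$ and yet has more than one representation. Every non-reflexive space also has equivalent norms whose duality mappings violate the conjugacy relation by arbitrarily large factors. Finally, we study the error made when the Fitzpatrick function of the duality mapping of $X^*$ is computed from that of $X$ by weak\* density. In every non-reflexive space, in the worst case over equivalent norms, a normalized value at most $\varepsilon$ is replaced by $(1+o(1))\sqrt\varepsilon$ as $\varepsilon\to0$.

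*2020 Mathematics Subject Classification.* 47H05, 46B10, 46B03, 46N10.

*Key words and phrases.* Fitzpatrick function, subdifferential, duality mapping, reflexivity, renorming.

## 1. Introduction and Motivation

Consider a nonzero real Banach space $X$ and a maximal monotone operator $T:X\rightrightarrows X^*$ with graph $G(T)$. Write $\pi(x,x^*):=x^*(x)$. Fitzpatrick [9] represented $T$ by the family

$$\mathcal F(T):=\{h:X\times X^*\to\mathbb R\cup\{+\infty\}\mid h\text{ convex and norm-closed},\ h\ge\pi,\ h=\pi\text{ on }G(T)\}.\tag{1}$$

Its smallest element [9] and its biggest element [6] are

$$\Phi_T(x,x^*):=\sup_{(y,y^*)\in G(T)}\{y^*(x)+x^*(y)-y^*(y)\},\qquad \eta_T:=\operatorname{cl\,conv}(\pi+\delta_{G(T)}),$$

where $\delta_{G(T)}$ is the indicator function and the closure is taken in norm. The conjugate $\Psi_T(x,x^*):=\Phi_T^*(x^*,x)$ also belongs to $\mathcal F(T)$, and $\Psi_T=\eta_T$ when $X$ is reflexive; see [6] and [11, Section 2].

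Burachik and Fitzpatrick [5] studied two instances of (1) without reflexivity. For a proper closed sublinear $f$, they proved that $\mathcal F(\partial f)$ reduces to the separable function $(f\oplus f^*)(x,x^*):=f(x)+f^*(x^*)$. Their first step is $\Phi_{\partial f}=f\oplus f^*$, and their second is $\eta_{\partial f}=f\oplus f^*$. For the normalized duality mapping $J$, they proved

$$\Phi_J(x,x^*)\le(\|x\|+\|x^*\|)^2/4,\tag{2}$$

computed $\Phi_J$ for $c_0$, and passed to $\ell_1$ by invoking the weak\* density of $c_0$ in $\ell_\infty$.

Two improvements suggest themselves. The first step might imply the second for every convex $f$. Also, weak\* density might carry $\Phi_J$ from $X$ to $X^*$ for every norm. Both are true in reflexive spaces. We show that both fail in every non-reflexive space, the second after renorming.

The question is how much depends on the topology in which the representing functions are closed. Voisei and Zălinescu [12, Corollary 10] proved that taking the weak$\times$weak\* closure of a strong representative does not change the operator represented. Further one-element families were found in [2] and by Armeniakos and Daniilidis [1]. The identity $\eta_T=\Psi_T$, and the implication from the first step to the second, are stated for general Banach spaces in [1, (2.4) and Lemma 3.1]. These statements are correct if closedness refers to the weak$\times$weak\* topology. For the family (1), our results show that each is equivalent to reflexivity. We are not aware of an earlier proof of this, or of earlier estimates for the discrepancy.

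Section 2 collects the tools we need. Section 3 constructs, on any non-reflexive space, a continuous convex $f$ with $\Phi_{\partial f}=f\oplus f^*$ such that $\eta_{\partial f}$ is infinite at points where $f\oplus f^*$ is finite. Section 4 bounds the error of the density argument in every Banach space, and shows that the bound is asymptotically attained, constant included, by renormings of any non-reflexive space. It also shows that $\eta_J$ and $\Psi_J$ can have different domains, but only if $X$ contains a copy of $\ell_2$.

## 2. Preliminaries

We regard $X$ as a subspace of $X^{**}$ and denote by $B^*$ the closed unit ball of $X^*$. The function $\Psi_T$ is the biconjugate of $\pi+\delta_{G(T)}$ for the natural pairing of $X\times X^*$ with itself. It is therefore the biggest weak$\times$weak\* lower semicontinuous element of $\mathcal F(T)$.

Let $J$ and $J_*$ be the normalized duality mappings of $X$ and $X^*$. The graph of $J$ is the cone generated by the symmetric set

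$$\Pi(X):=\{(y,y^*)\mid \|y\|=\|y^*\|=y^*(y)=1\}.$$

We use two classical results.

*The Bishop–Phelps–Bollobás theorem* [4]. If $\|y_n\|\le1$, $\|y^*\|=1$ and $y^*(y_n)\to1$, then the norm distance from $(y_n,y^*)$ to $\Pi(X)$ tends to $0$.

*James's theorem* [10]. If $X$ is not reflexive, there are a sequence $(s_m)$ in its unit ball and a bounded sequence $(e_n^*)$ in $X^*$ such that

$$e_n^*(s_m)=1\quad(n\le m),\qquad e_n^*(s_m)=0\quad(n>m).\tag{3}$$

Given (3), we put $s_0:=0$ and $e_n:=s_n-s_{n-1}$, so that $(e_n,e_n^*)$ is biorthogonal. We denote by $\xi\in X^{**}$ a weak\* cluster point of $(s_m)$. Thus $\xi(u)$ is a cluster value of $(u(s_m))_m$ for each $u\in X^*$.

**Definition 2.1.** For $(z^*,z^{**})\in X^*\times X^{**}$, let

$$N(z^*,z^{**}):=\sup_{(y,y^*)\in\Pi(X)}\{z^*(y)+z^{**}(y^*)\}.$$

This is a seminorm. The equality $\eta_J^*=\Phi_{J_*}$ below is an instance of [11, Theorem 1.1], and we include the short proof.

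**Lemma 2.1.** *We have $\Phi_J(z,z^*)=N(z^*,z)^2/4$ and $\eta_J^*=\Phi_{J_*}=N^2/4$. Moreover,*

$$\big|\,\|z^*\|-\|z^{**}\|\,\big|\le N(z^*,z^{**})\le\|z^*\|+\|z^{**}\|.\tag{4}$$

*Proof.* The formulas for $\Phi_J$ and for $\eta_J^*=(\pi+\delta_{G(J)})^*$ follow from $\sup_{t\ge0}(tN-t^2)=N^2/4$.

Let $(y^*,y^{**})\in\Pi(X^*)$. Goldstine's theorem gives $y_n$ in the unit ball of $X$ with $y^*(y_n)\to1$ and $z^*(y_n)\to y^{**}(z^*)$. By the Bishop–Phelps–Bollobás theorem, $y^{**}(z^*)+z^{**}(y^*)\le N(z^*,z^{**})$. Hence the supremum defining $N$ can equally be taken over $\Pi(X^*)$, which gives $\Phi_{J_*}=N^2/4$.

For the left inequality in (4), choose $y$ almost norming $z^*$, or $y^*$ almost norming $z^{**}$. The right inequality is immediate. □

The next lemma allows approximate graph points in the definition of $\Phi_T$. The convexity argument is standard; compare [12, Proposition 1].

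**Lemma 2.2.** *If $h\in\mathcal F(T)$ and $(h-\pi)(y_j,y_j^*)\to0$, then, for all $(x,x^*)$,*

$$\Phi_T(x,x^*)\ge\limsup_j\{y_j^*(x)+x^*(y_j)-y_j^*(y_j)\}.$$

*Proof.* Put $w:=(x,x^*)$, $w_j:=(y_j,y_j^*)$ and $g:=\Phi_T-\pi\ge0$. Then $g(w_j)\to0$, and we may assume $g(w)<\infty$. For $0<\theta<1$, convexity of $\Phi_T$ gives

$$0\le g(\theta w+(1-\theta)w_j)\le\theta g(w)+(1-\theta)g(w_j)+\theta(1-\theta)\pi(w-w_j).$$

Therefore $g(w)\ge(1-\theta)\limsup_j(-\pi(w-w_j))$. Let $\theta\to0$ and add $\pi(w)$. □

## 3. A case in which $\Phi_{\partial f}$ is separable and $\mathcal F(\partial f)$ has many elements

The model for our example is the function $(u,v)\mapsto\max(u+v^2/2)$ on $C[0,1]\times C[0,1]$. Separability comes from changing a function on a small set near a prescribed point, as in the classical proof of Daugavet's equation [7]. A tree of functionals reproduces this behavior in any non-reflexive space.

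**Theorem 3.1.** *Let $X$ be a non-reflexive Banach space. There are a continuous convex function $f:X\to\mathbb R$ and functionals $b,c\in X^*$, with $b\ne0$, such that*

(i) *$\Phi_{\partial f}=\Psi_{\partial f}=f\oplus f^*$ on $X\times X^*$;*

(ii) *$f^*(-c)\le0$, and $\eta_{\partial f}(x,-c)=+\infty$ whenever $b(x)\ne0$.*

*Proof.* Take sequences as in (3), and put $c_n:=e_{2n}^*$. Let $\Sigma$ be the set of nonempty finite sequences of positive integers. For $\tau\in\Sigma$, write $\tau_1$ for its first entry and $\tau j$ for the sequence obtained by appending $j$. Write $\sigma\preceq\tau$ if $\sigma$ is an initial segment of $\tau$, equality being allowed.

Relabel the functionals $e_{2k+1}^*-e_1^*$, $k\ge1$, as $b$ and $a_\sigma,b_\sigma$ ($\sigma\in\Sigma$). Multiply the $a_\sigma$ and $b_\sigma$ by positive numbers so that

$$\sum_{\sigma\in\Sigma}(\|a_\sigma\|+\|b_\sigma\|)<\infty.\tag{5}$$

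Each of the functionals $b,a_\sigma,b_\sigma$ has the following two properties.

- (P1) It equals $1$ at some vector at which all the others, and all the $c_n$, vanish. A multiple of the corresponding $e_{2k+1}$ will do.
- (P2) It vanishes at $s_m$ for all large $m$.

Define

$$u_\tau:=-c_{\tau_1}+\sum_{\sigma\preceq\tau}a_\sigma,\qquad v_\tau:=b+\sum_{\sigma\preceq\tau}b_\sigma,\qquad f(x):=\sup_{\tau\in\Sigma}\Big\{u_\tau(x)+\tfrac12v_\tau(x)^2\Big\}.$$

The seminorm $r(x):=\sup_\tau\max\{|u_\tau(x)|,|v_\tau(x)|\}$ is continuous, and $|f|\le r+r^2/2$. So the convex function $f$ is finite and continuous. For $\beta\in\mathbb R$ we have $f\ge u_\tau+\beta v_\tau-\beta^2/2$, that is,

$$f^*(u_\tau+\beta v_\tau)\le\beta^2/2.\tag{6}$$

Let $c$ be a weak\* cluster point of $(c_n)$. Taking $\tau=(n)$ and using (5), we obtain

$$f(y)\ge-c(y)+\tfrac12b(y)^2\qquad(y\in X).\tag{7}$$

In particular $f^*(-c)\le0$. Let $e$ be the vector that (P1) associates to $b$. The theorem will follow from two claims.

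(Step 1.) $\Phi_{\partial f}\ge f\oplus f^*$.

(Step 2.) For each $t\in\mathbb R$, the norm-continuous linear functional

$$L_t(y,y^*):=-c(y)+t\,(y^*(e)-b(y))+t^2\xi(y^*)$$

satisfies $L_t\le\pi$ on $G(\partial f)$.

*Proof of Step 1.* Fix $(x,x^*)$ with $\Phi_{\partial f}(x,x^*)<\infty$. For $y\in X$ and $y^*\in\partial f(y)$,

$$\Phi_{\partial f}(x,x^*)\ge x^*(y)+y^*(x-y)\ge x^*(y)+f(y)-f(2y-x).$$

Thus $x^*$ is bounded above on $\{r\le1\}$, and so $|x^*(\cdot)|\le Cr(\cdot)$ for some $C$.

Fix $y\in X$ and $\tau\in\Sigma$, and put

$$\beta:=v_\tau(x),\qquad A:=f(y)-\tfrac12\beta^2-u_\tau(y),\qquad B:=\beta-v_\tau(y).$$

Applying (P1) to $a_{\tau j}$ and $b_{\tau j}$, we find $h_j\in X$ such that

$$(u_\rho(h_j),v_\rho(h_j))=\begin{cases}(A,B)&\text{if }\tau j\preceq\rho,\\(0,0)&\text{otherwise.}\end{cases}$$

The sets $\Sigma_j:=\{\rho\mid\tau j\preceq\rho\}$ are pairwise disjoint. Hence $r(\sum_{j\le n}\pm h_j)\le\max\{|A|,|B|\}$ for all $n$ and all choices of signs. It follows that $\sum_j|x^*(h_j)|<\infty$, so $x^*(h_j)\to0$. Disjointness and (5) also give

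$$\sup_{\rho\in\Sigma_j}(\|u_\rho-u_\tau\|+\|v_\rho-v_\tau\|)\to0.$$

Put $y_j:=y+h_j$ and $y_j^*:=u_{\tau j}+\beta v_{\tau j}$. Uniformly for $\rho\in\Sigma_j$,

$$u_\rho(y_j)=f(y)-\tfrac12\beta^2+o(1),\qquad v_\rho(y_j)=\beta+o(1).$$

For $\rho\notin\Sigma_j$, the values of $u_\rho$ and $v_\rho$ at $y_j$ and at $y$ agree. Therefore

$$\limsup_jf(y_j)\le f(y),\qquad y_j^*(y_j)\to f(y)+\tfrac12\beta^2,\qquad y_j^*(x)\to u_\tau(x)+\beta^2.$$

By (6), the nonnegative numbers $f(y_j)+f^*(y_j^*)-y_j^*(y_j)$ tend to $0$. Lemma 2.2 now yields

$$\Phi_{\partial f}(x,x^*)\ge u_\tau(x)+\tfrac12v_\tau(x)^2+x^*(y)-f(y).$$

Taking the supremum over $\tau$ and $y$ proves Step 1.

*Proof of Step 2.* Let $y^*\in\partial f(y)$. For $k\in X$, put

$$R_\tau(k):=u_\tau(k)+v_\tau(k)v_\tau(y)-\tfrac12v_\tau(y)^2.$$

The value of $u_\tau+\frac12v_\tau^2$ at $y+\theta(k-y)$ is

$$(1-\theta)\big(u_\tau(y)+\tfrac12v_\tau(y)^2\big)+\theta R_\tau(k)+\tfrac12\theta^2v_\tau(k-y)^2.$$

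For $0<\theta<1$, the subgradient inequality therefore gives

$$f(y)+\theta y^*(k-y)\le(1-\theta)f(y)+\theta\sup_\tau R_\tau(k)+\tfrac12\theta^2r(k-y)^2.$$

Subtracting $(1-\theta)f(y)$, dividing by $\theta$ and letting $\theta\to0$, we get

$$f(y)+y^*(k-y)\le\sup_\tau R_\tau(k).\tag{8}$$

Take $k=te+t^2s_m$ and put $\gamma:=b(y)$. We have $u_\tau(e)=0$ and $v_\tau(e)=1$. By (P2), (5) and dominated convergence,

$$u_\tau(s_m)=-c_{\tau_1}(s_m)+o(1),\qquad v_\tau(s_m)=o(1)$$

as $m\to\infty$, uniformly in $\tau$. There are two cases, with uniform error terms in each.

- If $2\tau_1\le m$, then $c_{\tau_1}(s_m)=1$. Hence $R_\tau(k)=-t^2+tv_\tau(y)-\frac12v_\tau(y)^2+o(1)\le-\frac12t^2+o(1)$.
- If $2\tau_1>m$, then $c_{\tau_1}(s_m)=0$, and $v_\tau(y)=\gamma+o(1)$ by (5). Hence $R_\tau(k)=t\gamma-\frac12\gamma^2+o(1)$.

In both cases $R_\tau(k)\le t\gamma+\frac12\gamma^2+o(1)$. So (8) implies

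$$f(y)+ty^*(e)+t^2\xi(y^*)-y^*(y)\le t\gamma+\tfrac12\gamma^2.$$

Together with (7), this gives $L_t(y,y^*)\le y^*(y)$ and proves Step 2.

Step 1 and the minimality of $\Phi_{\partial f}$ give $\Phi_{\partial f}=f\oplus f^*$. Conjugation then gives (i). Step 2 gives $\eta_{\partial f}\ge L_t$ everywhere. Since $c$ vanishes at $e$ and at every $s_m$, we have $c(e)=\xi(c)=0$. Thus $\eta_{\partial f}(x,-c)\ge-c(x)-tb(x)$ for all $t\in\mathbb R$, which proves (ii). □

**Remark 3.1.** By (i), this family has exactly one weak$\times$weak\* lower semicontinuous element. It has infinitely many norm-closed elements, among them the functions $\max\{f\oplus f^*,L_t\}$.

## 4. The family $\mathcal F(J)$ and weak\* density

The function on $X^*\times X^{**}$ that weak\* density produces from $\Phi_J$ is

$$\overline\Phi_J(z^*,z^{**}):=\sup_U\ \inf_{z\in U\cap X}\Phi_J(z,z^*),$$

where $U$ runs over the weak\* neighborhoods of $z^{**}$. Write $\overline N:=2\,\overline\Phi_J^{1/2}$, and let

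$$q(z^*,z^{**}):=(\|z^*\|+\|z^{**}\|)^2/4$$

be the bound (2) for $X^*$. The function $N(z^*,\cdot)$ is weak\* lower semicontinuous. Hence Lemma 2.1 and Goldstine's theorem give

$$\Phi_{J_*}\le\overline\Phi_J\le q.$$

When $\Phi_{J_*}/q$ is small, we shall replace the upper bound by essentially the geometric mean of the two. The reason is that a small value of the Fitzpatrick function forces the norm to be almost Euclidean in one direction.

**Lemma 4.1.** *Let $(z,z^*)\in X\times X^*$ and $\nu:=2\Phi_J(z,z^*)^{1/2}$. For all $v\in X$ and $t\in\mathbb R$,*

$$\big|\,\|v+tz\|^2-\|v\|^2+2tz^*(v)+t^2z^*(z)\,\big|\le\nu\,(2|t|\,\|v\|+t^2\|z\|).$$

*Proof.* By Lemma 2.1 and symmetry, $|w^*(z)+z^*(w)|\le\nu\|w\|$ for $(w,w^*)\in G(J)$. If $w=v+\theta z$, then $w^*(z)$ is a subgradient at $\theta$ of the convex function $\theta\mapsto\frac12\|v+\theta z\|^2$. Integrate between $0$ and $t$, using $\|w\|\le\|v\|+|\theta|\,\|z\|$. □

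**Proposition 4.1.** *In every Banach space,*

$$\overline\Phi_J^{1/2}\le(q\,\Phi_{J_*})^{1/4}+4\,\Phi_{J_*}^{1/2}\qquad\text{on }X^*\times X^{**}.$$

*Proof.* Fix $(z^*,z^{**})$, and put $\nu:=N(z^*,z^{**})$ and $a:=\|z^*\|$. Apply Lemma 4.1 in the space $X^*$ to two points $u,v\in B^*$, and subtract. For $t>0$ this gives

$$2t\,z^{**}(v-u)\le1+\|u+tz^*\|^2-\|v+tz^*\|^2+4\nu t+2\nu at^2.$$

Let $(v_i)$ be a net in $B^*$ converging weak\* to $u$. Since the dual norm is weak\* lower semicontinuous,

$$\limsup_i z^{**}(v_i-u)\le\frac1{2t}+2\nu+\nu at.$$

Take the infimum over $t>0$, and apply the same argument to $(-v_i)$. We obtain

$$\limsup_i|z^{**}(v_i-u)|\le2\nu+\sqrt{2\nu a}.\tag{9}$$

Consider the convex function $k(z):=N(z^*,z)$ on $X$. By the Fenchel–Moreau theorem for the pair $(X^{**},X^*)$,

$$\overline N(z^*,z^{**})=\sup\{z^{**}(u)+\alpha\mid u\in X^*,\ \alpha\in\mathbb R,\ u(\cdot)+\alpha\le k\}.$$

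Let $M\subset B^*\times\mathbb R$ be the convex hull of $\{(y^*,z^*(y))\mid(y,y^*)\in\Pi(X)\}$. Its weak\* closure $\overline M$ is compact, and $k(z)=\max_{(v,d)\in\overline M}\{v(z)+d\}$.

Suppose $u(\cdot)+\alpha\le k$. We claim that $\overline M$ meets the ray $\{u\}\times[\alpha,\infty)$. Otherwise, strict separation gives $z\in X$ and $\lambda\ge0$ with

$$\max_{(v,d)\in\overline M}\{v(z)+\lambda d\}<u(z)+\lambda\alpha.$$

Since $\overline M$ is bounded, we may increase $\lambda$ slightly and assume $\lambda>0$. Then $k(z/\lambda)<u(z/\lambda)+\alpha$, a contradiction.

There is thus a net $(v_i,d_i)$ in $M$ converging weak\* to some $(u,d)$ with $d\ge\alpha$. The definition of $N$ gives $z^{**}(v_i)+d_i\le\nu$. By (9),

$$z^{**}(u)+\alpha\le3\nu+\sqrt{2\nu a}.$$

Put $S:=\|z^*\|+\|z^{**}\|$. By (4), $2a\le S+\nu$. Hence $\overline N(z^*,z^{**})\le4\nu+\sqrt{\nu S}$, and division by $2$ gives the result. □

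For $\nu=0$, inequality (9) says that $z^{**}\in X$. It is a quantitative form, for rank one, of the known weak\* continuity of $L^2$-projections on dual spaces; see [3].

We now show that Proposition 4.1 is asymptotically attained in every non-reflexive space. Detecting non-reflexivity by a renorming goes back at least to Davis and Johnson [8]. Our norm has a dual close to $((t+\delta\xi(u))^2+\|u\|^2)^{1/2}$, for a suitable norm in the variable $u$. That expression is not weak\* lower semicontinuous. The construction restores lower semicontinuity at a cost of order $\delta^2$, while keeping a discontinuity of order $\delta$ in the functional $t+\delta\xi(u)$.

**Theorem 4.1.** *Let $X$ be non-reflexive and $0<\delta\le1/2$. There are an equivalent norm on $X$, a pair $(z^*,z^{**})\in X^*\times X^{**}$ and a point $x^*\in X^*$ such that, for this norm,*

$$\|z^*\|+\|z^{**}\|\le2(1+\delta^2),\qquad N(z^*,z^{**})\le\frac{\delta^2(1+2\delta)}2,\qquad\overline N(z^*,z^{**})\ge\frac\delta{1+2\delta},\tag{10}$$

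*and*

$$\Psi_J(0,x^*)\le1,\qquad\eta_J(0,x^*)\ge\frac4{\delta^2(1+2\delta)^4}.\tag{11}$$

*Proof.* Identify $X$ isomorphically with $\mathbb R\times Z$, where $Z$ is a closed hyperplane. Since $Z$ is not reflexive, we can take (3) in $Z$, with $\xi\in Z^{**}$. Replace the norm of $Z$ by the equivalent norm $\max\{\|z\|/2,\sup_n|e_n^*(z)|\}$. Then $\|e_n\|=\|e_n^*\|=\|s_n\|=1$ for all $n$.

*Step 1: an approximation of $\xi$.* The convex set

$$C:=\{z\in\operatorname{span}\{e_n\}\mid\|z\|\le\delta^{-2},\ 0\le e_n^*(z)\le1\text{ for all }n\}$$

contains $0$ and every $e_n$. For $u\in Z^*$, put

$$p_0(u):=\sup_{z\in C}u(z),\qquad p(u):=p_0(u)+\delta\|u\|,$$

$$E(u):=p(u)+p(-u),\qquad D(u):=p(u)-p(-u).$$

Both $p_0$ and $p$ are nonnegative, sublinear and weak\* lower semicontinuous.

Let $z\in C$. For large $m$, all the coordinates $e_n^*(s_m-z)$ lie in $[0,1]$, and $\|s_m-z\|\le1+\delta^{-2}$. So $(s_m-z)/(1+\delta^2)\in C$, and $u(s_m)-u(z)\le(1+\delta^2)p_0(u)$. Passing to $\xi$ and taking the supremum over $z$, we get

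$$\xi(u)+p_0(-u)\le(1+\delta^2)p_0(u).$$

Applied to $u$ and to $-u$, this shows that

$$|D(u)-\xi(u)|\le\delta^2E(u).\tag{12}$$

*Step 2: the norm.* Let $\Gamma$ be the support function of the sector

$$K:=\{(\lambda,\mu)\in\mathbb R^2\mid\lambda^2+\mu^2\le1,\ \mu\ge\delta|\lambda|\}.$$

On $X^*=\mathbb R\times Z^*$, define

$$\|(t,u)\|:=\Gamma(t+\delta D(u),E(u))=\max_{(\lambda,\mu)\in K}\{\lambda t+(\mu+\delta\lambda)p(u)+(\mu-\delta\lambda)p(-u)\}.$$

The coefficients $\mu\pm\delta\lambda$ are nonnegative, so this function is sublinear and weak\* lower semicontinuous. It is even, and

$$\max\Big\{E(u),\frac{|t|}{\sqrt{1+\delta^2}}\Big\}\le\|(t,u)\|\le|t|+2E(u).\tag{13}$$

Since $E$ is an equivalent norm on $Z^*$, we have defined the dual of an equivalent norm on $X$. We use this norm from now on.

*Step 3: the estimate for $N$.* Put

$$z^*:=(1+\delta^2/2,\,0),\qquad z^{**}(t,u):=-t-\delta\xi(u).$$

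Let $(y,y^*)\in\Pi(X)$, with $y=(\lambda,z)$ and $y^*=(t,u)$. Put $\alpha:=t+\delta D(u)$ and $\beta:=E(u)$, so that $\Gamma(\alpha,\beta)=1$ and $0\le\beta\le1$.

The maximum defining $\Gamma(\alpha,\beta)$ is attained at a single point of $K$, identified in the two cases below. Hence $\Gamma$ is differentiable at $(\alpha,\beta)$, with that point as its gradient. Moreover, $\lambda t'+u(z)\le\|(t',u)\|$ for all $t'$, with equality at $t'=t$. So $\lambda$ is the first coordinate of that point.

- If $\beta\ge\delta|\alpha|$, the point is $(\alpha,\beta)$, and $\lambda=\alpha$.
- If $\beta<\delta|\alpha|$, the point is $(\operatorname{sgn}\alpha,\delta)/\sqrt{1+\delta^2}$. Then $|\alpha|+\delta\beta=\sqrt{1+\delta^2}$, so $\alpha/\lambda=|\alpha|\sqrt{1+\delta^2}\in[1,1+\delta^2]$.

In both cases $|(1+\delta^2/2)\lambda-\alpha|\le\delta^2/2$. By (12),

$$z^*(y)+z^{**}(y^*)=\big[(1+\delta^2/2)\lambda-\alpha\big]+\delta\,[D(u)-\xi(u)]\le\delta^2/2+\delta^3.$$

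This is the second inequality in (10). The first follows from (4), because $\|z^*\|\le1+\delta^2/2$ and $N(z^*,z^{**})\le\delta^2$.

*Step 4: the point $x^*$.* Put

$$y_n:=(0,(1+2\delta)e_n),\qquad y_n^*:=\frac{(-\delta,e_n^*)}{1+2\delta}.$$

Since $p_0(e_n^*)=1$ and $p_0(-e_n^*)=0$, we have $D(e_n^*)=1$ and $E(e_n^*)=1+2\delta$. Hence $\|y_n^*\|=\Gamma(0,1)=1$. Also $\|y_n\|\le1$, because

$$(1+2\delta)u(e_n)\le p_0(u)+2\delta\|u\|\le E(u)\le\|(t,u)\|.$$

As $y_n^*(y_n)=1$, the pairs $(y_n,y_n^*)$ belong to $\Pi(X)$.

The means $\frac1m\sum_{n\le m}y_n=(0,(1+2\delta)s_m/m)$ tend to $0$ in norm. The means of the $y_n^*$ have a weak\* cluster point $x^*=(-\delta,u_0)/(1+2\delta)$. By (3), $u_0(s_k)=\lim_mk/m=0$ for every $k$. So $\xi(u_0)=0$, and

$$z^{**}(x^*)=\frac\delta{1+2\delta}.$$

For $w\in X$ we have $N(z^*,w)\ge z^*(y_n)+y_n^*(w)$. Averaging and passing to the cluster point gives $N(z^*,w)\ge x^*(w)$. Thus $\overline N(z^*,z^{**})\ge z^{**}(x^*)$, which completes (10).

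The function $\Psi_J$ is convex, weak$\times$weak\* lower semicontinuous, and equal to $1$ on $\Pi(X)$. Hence $\Psi_J(0,x^*)\le1$. Finally, Lemma 2.1 and the Fenchel–Young inequality give, for all $\theta>0$,

$$\eta_J(0,x^*)\ge\theta z^{**}(x^*)-\frac{\theta^2}4N(z^*,z^{**})^2\ge\frac{\theta\delta}{1+2\delta}-\frac{\theta^2\delta^4(1+2\delta)^2}{16}.$$

Maximizing over $\theta$ proves (11). □

To compare the upper and lower bounds, define, for $0<\varepsilon\le1$,

$$\omega_X(\varepsilon):=\sup\{\overline\Phi_J(z^*,z^{**})\mid q(z^*,z^{**})\le1,\ \Phi_{J_*}(z^*,z^{**})\le\varepsilon\},$$

where the supremum is taken over all such pairs and all equivalent norms on $X$.

**Theorem 4.2.** *If $X$ is reflexive, then $\omega_X(\varepsilon)=\varepsilon$. If $X$ is not reflexive, then*

$$\lim_{\varepsilon\to0}\frac{\omega_X(\varepsilon)}{\sqrt\varepsilon}=1.$$

*Proof.* In a reflexive space $\overline\Phi_J=\Phi_{J_*}$. The value $\varepsilon$ is attained at $(z^*,z)$ when $z^*\in Jz$ and $\|z\|^2=\varepsilon$.

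In any space, Proposition 4.1 gives $\omega_X(\varepsilon)\le\sqrt\varepsilon\,(1+4\varepsilon^{1/4})^2$. Suppose that $X$ is not reflexive and $\varepsilon$ is small. Choose $\delta$ with $\delta^2(1+2\delta)=4\sqrt\varepsilon$, and divide the pair in (10) by $1+\delta^2$. The resulting pair has $q\le1$ and $\Phi_{J_*}\le\varepsilon$. Therefore

$$\omega_X(\varepsilon)\ge\frac{\delta^2}{4(1+2\delta)^2(1+\delta^2)^2}=\frac{\sqrt\varepsilon}{(1+2\delta)^3(1+\delta^2)^2},$$

and $\delta\to0$ as $\varepsilon\to0$. □

**Corollary 4.1.** *For a Banach space $X$, the following are equivalent.*

(a) *$X$ is reflexive.*

(b) *$\eta_T=\Psi_T$ for every maximal monotone $T:X\rightrightarrows X^*$.*

(c) *There is a single constant $C>0$ such that $\eta_J\le C\Psi_J$ for every equivalent norm.*

(d) *$\overline\Phi_J=\Phi_{J_*}$ for every equivalent norm.*

(e) *For every continuous convex $f:X\to\mathbb R$ with $\Phi_{\partial f}=f\oplus f^*$, the family $\mathcal F(\partial f)$ has one element.*

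*Proof.* We have already noted that (a) implies (b) and (d). Condition (b) implies (c). It also implies (e), since $\Phi_{\partial f}=f\oplus f^*$ gives $\Psi_{\partial f}=f\oplus f^*$. If $X$ is not reflexive, then (c) and (d) fail by Theorem 4.1, and (e) fails by Theorem 3.1. □

It remains to ask whether a single norm can make the discrepancy in (11) infinite, as it is in Theorem 3.1. This depends on the space.

**Proposition 4.2.**

(i) *The space $\ell_2(c_0)$ has an equivalent norm for which $\Psi_J(0,x^*)\le1$ and $\eta_J(0,x^*)=+\infty$ at some $x^*$.*

(ii) *If $X$ has no subspace isomorphic to $\ell_2$, then $\eta_J\le C\Psi_J$ for some constant $C>0$ depending on the norm.*

*Proof.* Conjugating (2), as in [5, Theorem 4.2], gives

$$\Psi_J(x,x^*)\ge\max\{\|x\|,\|x^*\|\}^2.\tag{14}$$

(i) Carry out the construction of Theorem 4.1 with $Z=c_0$ and its usual basis. Then $E(u)=(1+2\delta)\|u\|_1$, so by (13) the resulting spaces are uniformly isomorphic to $c_0$. The functions $\Psi_J$ and $\eta_J$ are homogeneous of degree two. We can therefore choose such spaces $X_k$, with duality mappings $J_k$, and points $x_k^*$ with

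$$\Psi_{J_k}(0,x_k^*)\le2^{-k},\qquad\eta_{J_k}(0,x_k^*)\ge1.$$

The $\ell_2$-sum $X$ of the $X_k$ is isomorphic to $\ell_2(c_0)$, and $x^*:=(x_k^*)$ belongs to $X^*$ by (14). The mapping $J$ acts coordinatewise, so $\Phi_J=\sum_k\Phi_{J_k}$ and $\Psi_J(0,x^*)\le\sum_k2^{-k}=1$. The sum $\sum_k\eta_{J_k}$ has nonnegative terms, so it is convex and norm-closed. It equals $\pi$ on $G(J)$, and is therefore at most $\eta_J$. Hence $\eta_J(0,x^*)=+\infty$.

(ii) Give $X^*\times X^{**}$ the sum norm. Put $W:=X^*\times X$ and $W_0:=\{w\in W\mid N(w)=0\}$.

We first show that $N$ dominates a positive multiple of the norm on some closed subspace $W_1$ of finite codimension in $W$. If not, then by (4) we can choose inductively $(z_k^*,z_k)\in W$ with

$$\|z_k\|=1,\qquad z_k^*(z_j)=0\quad(j<k),\qquad N(z_k^*,z_k)\le4^{-k}.$$

Lemma 4.1 with $v=0$ gives $|1+z_k^*(z_k)|\le4^{-k}$. For $v\in\operatorname{span}\{z_j\mid j<k\}$, the same lemma then gives

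$$\big|\,\|v+tz_k\|^2-\|v\|^2-t^2\,\big|\le3\cdot4^{-k}(\|v\|^2+t^2).$$

The products $\prod_k(1\pm3\cdot4^{-k})$ are finite and positive. So $(z_k)$ is equivalent to the usual basis of $\ell_2$, contrary to the hypothesis.

Next we claim that, for some $C_1>0$,

$$\operatorname{dist}(w,W_0)\le C_1N(w)\qquad(w\in X^*\times X^{**}).\tag{15}$$

Otherwise, after scaling and subtracting elements of $W_0$, we find $w_n=(z_n^*,z_n^{**})$ with $\|w_n\|\le2$, $\operatorname{dist}(w_n,W_0)=1$ and $N(w_n)\to0$. By the theorems of Hahn–Banach and Goldstine, $\operatorname{dist}(z_n^{**},X)$ is the limit of $z_n^{**}$ along some weak\* null net in $B^*$. So (9) gives $w_n'\in W$ with $\|w_n-w_n'\|\to0$.

Write $W=W_1\oplus F$ with $\dim F<\infty$. Along a subsequence, the $F$-components of the $w_n'$ converge. Since $N(w_n')\to0$, the $W_1$-components are then Cauchy for $N$, and hence in norm. So a subsequence of $(w_n)$ converges to a point of $W_0$. This contradiction proves (15).

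Finally, suppose $\Psi_J(x,x^*)<\infty$. Since $N$ vanishes on the subspace $W_0$, the definition of $\Psi_J$ forces $W_0$ to annihilate $(x,x^*)$. By (14) and (15),

$$z^*(x)+z^{**}(x^*)\le C_1\Psi_J(x,x^*)^{1/2}N(z^*,z^{**})$$

for all $(z^*,z^{**})$. Since $\eta_J^*=N^2/4$, the Fenchel–Moreau theorem gives $\eta_J(x,x^*)\le C_1^2\Psi_J(x,x^*)$. □

**Remark 4.1.** On $c_0$ and on $\ell_1$, the two spaces treated in [5], each equivalent norm thus admits a finite constant $C$ with $\eta_J\le C\Psi_J$. By Theorem 4.1, no constant serves all equivalent norms.
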